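\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Progressive Refinement of Federated Models\\ Without Recalling the Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Progressive-resolution secure aggregation allows a sum to be opened coarsely
and refined after the clients have left. Training, however, is adaptive: later
updates are computed at models built from the coarse openings. We ask how far
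the trained model itself can be refined. Each of $K$ clients uploads $B$ bits
in total through secure sums. The joint view of the server and any $T\ge1$
honest-but-curious clients must satisfy concentrated differential privacy, at a
strict level during training and at a looser level afterwards. Let
$\alpha_1>\alpha_2\gtrsim1/K$ be the optimal parameter errors at these levels.
Consider well-conditioned strongly convex losses with $p+1$ bounded derivatives
in large dimension $d$, with $KB\le e^{d/4}$. For $1\le q\le p$, we prove that
every protocol with $B\le cd^{q+1}$, for a small constant $c$, has worst-case
refined error of order at least
$\alpha_2+\alpha_1^{p}+\alpha_1^{q}\sqrt{T/K}$, whatever its encoders and
number of rounds. We attain this order with $\widetilde O(d^q)$ bits if
$p\le2$, if $q=p$, if $T\ge K/2$, or if $T$ is below $\alpha_1^{-2}$ by a
polylogarithmic factor. Thus, when half of the clients may collude, gaining more
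than a constant factor needs $\Omega(d^2)$ bits even for quadratic losses. Under
bounded collusion, a near-linear upload supports a gain of order up to
$\min\{\sqrt K,\alpha_1^{1-p}\}$, obtained by giving each client its own noisy
opening of a model that stays sealed. For smooth convex losses without strong
convexity, no protocol with $KB\le e^{d/4}$ improves on the optimal worst-case
excess risk at the strict level by more than a constant factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{I}{n} federated learning (FL), a server trains a model from sums
of client updates. Secure aggregation (SecAgg) hides the summands
\cite{bonawitz}, and differential privacy (DP) bounds what the sums disclose
\cite{ddgauss}. Azimi-Abarghouyi \cite{psa} recently added control over the
resolution of a sum. In progressive-resolution secure aggregation (PSA), the
clients upload once, the server first sees a coarse aggregate, and a release
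controller can open finer layers later. That work analyzes the overflow,
payload, privacy and distortion costs for one aggregate.

What a deployment finally releases is a model. Suppose that a consortium trains
under a strict privacy level, and that a looser level is approved after the
participants have gone. Opening the fine layers of every round then gives
accurate gradients, but only at the points visited by the coarse training run.
Broadcasting the fine iterates during training would have avoided this, but any
client colluding with the server would have seen them before they were
authorized. A guarantee for each aggregate therefore leaves open whether the
model can be refined at all.

We answer this question for convex learning. Let
$\alpha_i=\sqrt d/(K\eps_i)$ be the optimal parameter error at privacy level
$\eps_i$, where $\eps_1$ applies during training and $\eps_2$ afterwards. For
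strongly convex losses with $p+1$ bounded derivatives, $T$ colluding clients,
and a total upload between roughly $d^q$ and $d^{q+1}$ bits, the refined error
is governed by
\begin{align}\label{eq:rate}
\mathcal R_q=\alpha_2+\alpha_1^{p}+\alpha_1^{q}\sqrt{T/K}.
\end{align}
The first term is the error of retraining at the looser level. The second
remains for every subexponential upload, even if a trusted party runs the
protocol and only one client colludes. The third is a staircase: each further
factor $d$ of upload buys one more power of the coarse error, and bits spent
between two steps buy at most a constant factor. Under
Assumption~\ref{ass:range} and for $KB\le e^{d/4}$, we prove the lower bound for
all $T$. We prove the matching upper bound in the cases listed in
Theorem~\ref{thm:main}, which leave open an intermediate range of $T$ when
$p\ge3$.

The protocol keeps the accurate iterate sealed throughout training. Each client
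receives its own noisy opening of it. A small coalition learns only a coarse
model from its openings, while the independent errors average out over all $K$
clients. The converses rest on the opposite observation: a coalition that cannot
locate the minimizer cannot tell which part of its loss to describe.

\subsection{Contributions}

All results assume concentrated DP, honest-but-curious parties, and the
parameter range of Assumption~\ref{ass:range}.
\begin{enumerate}[leftmargin=1.4em]
\item We formulate refinement of a trained model and show that \eqref{eq:rate}
is its minimax error, up to constants, for $KB\le e^{d/4}$ and away from the
edges of the steps. This covers every $T$ when $p\le2$ or $q=p$. For all $p$ and
$q$ it covers $T\ge K/2$ and $T\le c\alpha_1^{-2}/\log^3(2/\alpha_1)$.
\item We give a protocol that trains under seal. Except for one variant used
when $p=2$, it needs only one-time pads and a non-colluding controller that adds
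noise to its tokens.
\item We prove that an upload of at most $cd^{q+1}$ bits forces error
$\Omega(\alpha_1^q\sqrt{T/K})$, for arbitrary encoders, groups and numbers of
rounds. The case $q=1$ applies to PSA run in every training round.
\item For $KB\le e^{d/4}$ we prove the floor $\Omega(\alpha_1^p)$. Without
strong convexity, the same argument shows that refinement gains at most a
constant factor in worst-case excess risk.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\emph{Progressive and gradual release.} The sealed aggregate and the
non-colluding controller are taken from \cite{psa}. The converse there concerns
one sum exposed through a layerwise modular interface. The communication needed
for one private mean under SecAgg is studied in \cite{chen}. Gradual relaxation
of a privacy level was developed in \cite{koufogiannis} and applied to empirical
risk minimization in \cite{ligett,whitehouse}. Those applications have a curator
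with access to the data, so the question of what must be collected in advance
does not arise.

\emph{Learning with limited interaction.} The closest lower bound is due to
Arjevani and Shamir \cite[Thm.~3]{arjevani}, who show that one-round distributed
minimization of quadratics needs $\Omega(d^2)$ bits to beat a trivial solution.
Our instance for $q=1$ follows theirs in pairing a random sign matrix with a
hidden linear term. Our bound allows any number of rounds, with privacy taking
the place of the round limit, and it gives the dependence on $q$ and $T$.
Exponential lower bounds for non-interactive locally private learning appear in
\cite{stu,dagan}. Menart and Nikolov \cite{menart} bound the gradient complexity
of optimization with private oracles. Our converses do not restrict how a client
accesses its loss.

\emph{Hiding the model.} Learner-private optimization \cite{xu} hides a
minimizer from an observer of the queries, for one-dimensional or separable
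functions and under a different privacy criterion. Weights can also be kept
private by secret sharing among committees \cite{nomai}. Private information
retrieval \cite{pir} hides an index cheaply when the database is replicated. In
our hard instances the clients hold different tables.

\emph{Techniques.} Releasing Taylor coefficients privately is the idea of the
functional mechanism \cite{functional}. Evaluating a polynomial without bias on
independent noisy copies of its argument is used in \cite{cesa,zheng}, and
stability through contraction in \cite{hardt}. The converses use the rectangle
property of protocols, a planted coordinate as in \cite{shamir}, the
mutual-information bias bound of \cite{russo}, and group privacy
\cite{bunsteinke}. To our knowledge, neither the refinement problem nor the rate
\eqref{eq:rate} has appeared before.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and Loss Classes}

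Let $\W$ be the closed Euclidean unit ball of $\R^d$. The norm of a multilinear
map is its supremum over unit vectors, and $A[x^j]$ denotes $A$ applied to $j$
copies of $x$. For a random vector, $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. Logarithms
are natural unless marked otherwise. An integer $p\ge1$ is fixed throughout. The
positive constants $c,C$, and those implied by $\asymp$, depend only on $p$.

The class $\mathcal F_p$ consists of the losses $f(w)=\frac12\|w\|^2-h(w)$ with
$h\in C^{p+1}$ and
\begin{align}\label{eq:class}
\|D^jh(w)\|\le\tfrac12,\qquad w\in\W,\quad 1\le j\le p+1.
\end{align}
Their Hessians lie between $\frac12I$ and $\frac32I$. Client $k$ holds
$f_k\in\mathcal F_p$, and the objective is $F=\frac1K\sum_kf_k$. The local
gradient step $\Phi_k(w)=w-\nabla f_k(w)=\nabla h_k(w)$ is $\frac12$-Lipschitz
and maps $\W$ into $\frac12\W$. The minimizer $w^*$ of $F$ is the unique fixed
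point of $\frac1K\sum_k\Phi_k$, and
\begin{align}\label{eq:risk}
\tfrac14\|w-w^*\|^2\le F(w)-F(w^*)\le\tfrac34\|w-w^*\|^2 .
\end{align}
We also consider the class $\mathcal C_p$ of convex losses on $\W$ whose
derivatives of orders $1,\ldots,p+1$ have norm at most one.

\subsection{Concentrated Differential Privacy}

We call a mechanism \emph{$\eps$-private} if replacing one client's loss changes
its output law by R\'enyi divergence at most $\lambda\eps^2/2$ at every order
$\lambda>1$. This is $\frac12\eps^2$-zero-concentrated DP. We use the following
facts from \cite[Props.~1.6 and 1.9, Lemmas~2.2, 2.3 and 2.5]{bunsteinke}.
Adding $\mathcal N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$
is $(\Delta/\sigma)$-private. Under adaptive composition, the squared levels
add. Post-processing and mixing over data-independent randomness preserve the
level. Finally, replacing $m$ losses changes the output law by at most
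$\lambda m^2\eps^2/2$ at order $\lambda$, and hence by at most $m^2\eps^2/2$ in
relative entropy.

\section{Progressive Refinement of a Trained Model}
\label{sec:model}

\subsection{Setting}

We model sealed aggregation by an ideal party, the \emph{gate}, which may
compute arbitrarily on the sums. A converse for this model covers every
implementation that exposes only such sums to the gate.

\begin{definition}[Refinable protocol]\label{def:protocol}
Training has finitely many rounds, with finite abelian groups $G_t$ fixed in
advance. In round $t$, the gate sends a private message to the server and to
each client, computed from its coins and the earlier sums. Each client returns
an element of $G_t$ determined by its loss and the messages it has received. The
gate learns the sum of these elements. The \emph{upload} is
$\sum_t\log_2|G_t|$ bits. After training, the clients leave. In the
\emph{refinement}, the gate sends the server further messages, which determine a
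model $\widehat w\in\W$.
\end{definition}

Client coins, whether private or correlated, are treated as messages from the
gate. Messages to the clients may have any length.

\subsection{Threat Model and Scope}

A \emph{coalition} consists of the server and at most $T$ clients, fixed before
the run. Its members follow the protocol and are computationally unbounded. Its
view consists of all messages they receive. For every coalition, and with
respect to the losses of the clients outside it, we require that
\begin{enumerate}[leftmargin=1.8em,label=(\roman*)]
\item the view during training be $\eps_1$-private, and
\item the view including the refinement be $\eps_2$-private.
\end{enumerate}
The \emph{error} of a protocol is the supremum of
$\|\widehat w-w^*\|_{L^2}$ over $f_1,\ldots,f_K\in\mathcal F_p$. For $B\ge1$,
let $\mathcal E(B)$ be the infimum of the error over protocols that satisfy (i)
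and (ii) and have upload at most $B$. Recall that
$\alpha_i=\sqrt d/(K\eps_i)$.

\begin{assumption}[Parameter range]\label{ass:range}
We have $d\ge d_0$, $1\le T<K$, and
\begin{align}
\sqrt d/K\le\eps_1,\qquad 2\eps_1\le\eps_2\le c_0\sqrt d,
\end{align}
where $d_0$ is sufficiently large and $c_0\le\frac14$ is sufficiently small,
both depending only on $p$.
\end{assumption}

This assumption is in force for the rest of the paper. It implies
$4/K\le\alpha_2<\alpha_1\le1$.

\subsection{Minimax Refinement Error}

\begin{theorem}[Refinement error]\label{thm:main}
Suppose that $KB\le e^{d/4}$.
\begin{enumerate}[leftmargin=1.6em,label=(\alph*)]
\item If $B\ge Cd^p\log^2(Kd)$, then for every $T$,
\begin{align}
\mathcal E(B)\asymp\alpha_2+\alpha_1^p .
\end{align}
\item If $1\le q<p$ and $Cd^q\log^2(Kd)\le B\le cd^{q+1}$, then for every $T$,
\begin{align}
c\,\mathcal R_q\le\mathcal E(B)\le C(\alpha_2+\alpha_1^q).
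\end{align}
Moreover, $\mathcal E(B)\asymp\mathcal R_q$ if $p=2$, if $T\ge K/2$, or if
\begin{align}\label{eq:smallT}
T\alpha_1^2\log^3(2/\alpha_1)\le c .
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:ach}; for $T\ge K/2$ use its
part~(a). The three terms of the lower bound are Proposition~\ref{prop:fine},
Theorem~\ref{thm:smooth}(a) and Theorem~\ref{thm:upload}.
\end{proof}

Bounded collusion is always covered, with constants that also depend on $T$.
Indeed, if \eqref{eq:smallT} fails for a fixed $T$, then $\alpha_1^p$ is bounded
below. Where the rate is tight, the refined model is as good as a retrained one,
up to a constant, exactly when
\begin{align}
\frac{\eps_2}{\eps_1}
=O\Big(\min\big\{\alpha_1^{1-p},\ \alpha_1^{1-q}\sqrt{K/T}\big\}\Big).
\end{align}

\section{Training Under Seal}
\label{sec:scheme}

Fix $q\in\{1,\ldots,p\}$.

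\subsection{Noisy Releases of a Sealed Sum}
\label{sub:release}

Every upload is a polynomial map $P_k:\R^d\to\R^d$ of degree at most $q-1$,
given by coefficient arrays with entries in $[-1,1]$. A vector is a polynomial
of degree zero. Put $U=2qKd^q$ and $M=4KU^2$. The client truncates each
coefficient toward zero to a multiple of $1/U$ and uploads the numerator modulo
$M$. This takes $d\log_2M$ bits for a vector and at most $qd^q\log_2M$ bits in
general.

For $x\in\W$, let $\widetilde P_k(x)$ be the value obtained when the monomials
of $x$ are truncated in the same way. Each coordinate has at most $qd^{q-1}$
terms, each with error at most $2/U$. Hence
\begin{align}\label{eq:round}
\|\widetilde P_k(x)-P_k(x)\|\le1/K .
\end{align}
Write $\widetilde P=\frac1K\sum_k\widetilde P_k$. Then
$KU^2\widetilde P(x)=L_xY$, where $Y$ is the sum of the numerator arrays and
$L_x$ is an integer matrix determined by $x$. The modular sum therefore
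determines $\widetilde P(x)$ modulo $4$.

A \emph{release at $x$ with scale $\sigma$} gives its recipient
\begin{align}
\widetilde P(x)+\xi\pmod 4,\qquad \xi\sim\mathcal N(0,\sigma^2I),
\end{align}
coordinatewise, where $x$ is public and $\xi$ is fresh.

\begin{proposition}[Realization by pads]\label{prop:pads}
A gate that performs only such releases can be realized by the server and a
non-colluding controller with private channels to the recipients. The controller
uses only aggregate pads, its own noise, and the public points $x$. The view of
every coalition can be simulated exactly from its ideal view and its own losses.
\end{proposition}

\begin{proof}
As in \cite{psa}, each client adds an independent uniform pad to each upload.
The controller holds the sum $b$ of the pads, and the server obtains $Y+b$
modulo $M$. For a release, the server sends $L_x(Y+b)$ and the controller sends
$KU^2\xi-L_xb$, both modulo $M$. The recipient adds them and divides by $KU^2$.
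The released values do not depend on the pads. Hence the padded uploads of the
clients outside the coalition are uniform and independent of the ideal run. Each
token received by the coalition is determined by the padded sum and the
corresponding released value.
\end{proof}

To handle wraparound, let $\tau$ be the $4$-periodic function with $\tau(y)=y$
on $[-1,1]$ and $\tau(y)=2-y$ on $[1,3]$. For $R\le1$, let $\pi_R$ apply $\tau$
to each coordinate and then project onto $R\W$. The map $\pi_R$ is
$1$-Lipschitz, is the identity on $R\W$, and depends on its argument only modulo
$4$. Releases are used only through $\pi_R$, so no overflow event has to be
excluded.

\subsection{Client Encoding}

Given a public center $w_0\in\W$, let $A_{k,j}=D^j\Phi_k(w_0)/j!$. For
$1\le i\le p$ and $v=(v_1,\ldots,v_p)$, define
\begin{align}\label{eq:poly}
P_k^i(x;v)={}&\sum_{j=0}^{i-1}A_{k,j}[x^j]\notag\\
&+\sum_{j=i}^{p-1}A_{k,j}[x^{i-1},v_1,\ldots,v_{j-i+1}].
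\end{align}
This is the Taylor polynomial of $\Phi_k$ with at most $i-1$ arguments of each
term left open. The other arguments will be filled with independent noisy copies
of $w^*-w_0$. Note that $P_k^1$ does not depend on $x$, and $P_k^p$ does not
depend on $v$.

\begin{lemma}[Taylor encoding]\label{lem:taylor}
For $x,v_1,\ldots,v_p\in\frac14\W$, the following hold.
\begin{enumerate}[leftmargin=1.6em,label=(\alph*)]
\item $\|P_k^i(x;v)\|\le\frac23$, and the coefficients of $P_k^i(\cdot;v)$ lie
in $[-1,1]$.
\item $P_k^i$ is $\frac23$-Lipschitz in $x$. In $v$, it is
$\frac23\|x\|^{i-1}$-Lipschitz for the norm $\max_l\|v_l\|$, and it is affine in
each $v_l$ separately.
\item If $w_0+x\in\W$, then
$\|P_k^i(x;x,\ldots,x)-\Phi_k(w_0+x)\|\le\|x\|^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:class}, $\|A_{k,j}\|\le1/(2\,j!)$. Bound each term in (a) by the
product of the norms, and change one argument at a time in (b). Apart from the
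factor $\|x\|^{i-1}$, each resulting series is dominated by
$\frac12\sum_{l\ge0}4^{-l}/l!=\frac12e^{1/4}<\frac23$. Part (c) is Taylor's
theorem.
\end{proof}

\subsection{Training and Refinement}
\label{sub:protocol}

Set $\sigma_i=20/(K\eps_i)$ for $i=1,2$, and
\begin{align*}
n=\lceil3\log K\rceil,\qquad n'=1+\lceil3p\log(2/\alpha_1)\rceil .
\end{align*}
Each phase counts down in an index $j$ and uses noise proportional to $j$. Early
noise is then damped by contraction, while the privacy costs are summable.

\emph{1) Public center.} Start from $w_0=0$. For $j=n,\ldots,1$, each client
uploads $\Phi_k(w_0)$. One release $y$ with scale $j\sigma_1$ is given to all
parties, and $w_0$ is replaced by $\pi_1(y)$.

\emph{2) Sealed descent.} Start from $s=w_0$. For $j=n',\ldots,1$, client $k$
privately receives $p$ independent releases $s+\xi_{k,l}$ with scale
$j\sqrt{pT}\,\sigma_1$. (For $j=n'$ the value $s$ is public, so no sealed sum is
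needed.) It sets
\begin{align}
v_{k,l}=\pi_{1/4}(s+\xi_{k,l}-w_0),\qquad 1\le l\le p .
\end{align}
If $j\ge2$, it uploads the vector $P_k^1(v_k)$, and the average of the truncated
vectors becomes the new sealed $s$. If $j=1$, it uploads the polynomial
$P_k=P_k^q(\cdot;v_k)$ and leaves. When $q=p$, this last upload is the only step
of the phase, and no private release is made.

\emph{3) Refinement.} Start from $x=0$. For $j=n,\ldots,1$, the server obtains a
release $y$ of $\widetilde P$ at $x$ with scale $j\sigma_2$, and replaces $x$ by
$\pi_{1/4}(y-w_0)$. It outputs $\widehat w=\pi_1(w_0+x)$.

\begin{theorem}[Achievability]\label{thm:ach}
Let $1\le q\le p$. In each case below there is a protocol that satisfies (i) and
(ii), has upload at most $Cd^q\log^2(Kd)$, and has the stated error.
\begin{enumerate}[leftmargin=1.6em,label=(\alph*)]
\item For every $T$, error at most $C(\alpha_2+\alpha_1^q)$.
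\item Under \eqref{eq:smallT}, error at most $C\mathcal R_q$.
\item For $p=2$, $q=1$ and every $T$, error at most $C\mathcal R_1$.
\end{enumerate}
In (a) and (b), the gate performs only the releases of
Section~\ref{sub:release}. In (c), it also applies $\pi_1$ to sealed sums and
sends unreduced real vectors.
\end{theorem}

\begin{proof}
Appendix~\ref{app:ach}.
\end{proof}

\begin{remark}[Later authorizations]
Training does not depend on $\eps_2$, so this level can be chosen after the
clients have left. The refinement can be repeated on the same upload at further
levels up to $c_0\sqrt d$, each at least twice the previous one. Each repetition
has the guarantee of Theorem~\ref{thm:ach} for its own level.
\end{remark}

\section{Converse for Arbitrary Protocols}
\label{sec:converse}

Fix a maximal set $\mathcal Z\subset\W$ with pairwise distances at least
$\frac12$. The balls of radius $\frac12$ around its points cover $\W$, so
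$|\mathcal Z|\ge2^d$. The first term of \eqref{eq:rate} follows from the usual
packing argument \cite{bunsteinke}.

\begin{proposition}[Cost of the final level]\label{prop:fine}
Every protocol that satisfies (ii) has error at least $c\alpha_2$.
\end{proposition}

\begin{proof}
Let $z$ be uniform on $\mathcal Z$. Give
$m_2=\lfloor c_0\sqrt d/\eps_2\rfloor\ge1$ clients
$h(w)=\frac12\langle z,w\rangle$, and give the others $h=0$. Then
$w^*=m_2z/(2K)$, and group privacy gives $I(z;\widehat w)\le d/32$. By Fano's
inequality, nearest-point decoding of $z$ fails with probability at least
$\frac12$. On failure, $\|\widehat w-w^*\|\ge m_2/(8K)\ge c\alpha_2$.
\end{proof}

\subsection{Hidden-Pointer Instances}

The other two terms come from a common construction. Put
\begin{align}\label{eq:m}
m=\lfloor c_0\sqrt d/\eps_1\rfloor,\qquad r=\frac m{2K}.
\end{align}
Then $1\le m\le K/2$ and $c_0\alpha_1/4\le r\le\frac14$. A random
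\emph{pointer} $z$ determines the losses of $m$ clients. Among the remaining
clients are $J$ disjoint groups, each with at most $T$ members. The losses in
group $g$ are determined by a \emph{secret} $a_g$, uniform on a set
$\mathcal A\subseteq\{\pm1\}^N$ with $|\mathcal A|\ge2^{N-1}$. All other clients
have $h=0$. The variables $z,a_1,\ldots,a_J$ are independent.

Let $y_g$ list, round by round, the sum of the uploads of group $g$. Let $\Pi$
consist of the gate's coins, $z$, and $y_1,\ldots,y_J$. Write
$\mu_g=\E[a_g\mid\Pi]\in[-1,1]^N$.

\begin{lemma}[Posterior structure]\label{lem:posterior}
For every protocol that satisfies (i) and has upload at most $B$, the following
hold.
\begin{enumerate}[leftmargin=1.6em,label=(\alph*)]
\item The output $\widehat w$ is a function of $\Pi$, and the secrets are
conditionally independent given $\Pi$.
\item $\E\|\mu_g\|_2^2\le2(B+1)$.
\item $I(z;\mu_g)\le c_0^2d/2$. Moreover, if $z'$ is an independent copy of $z$,
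then for every $\phi\ge0$,
\begin{align}\label{eq:decouple}
\E\phi(z,\mu_g)\le e^{c_0^2d/2}\big(\E\phi(z',\mu_g)^2\big)^{1/2}.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the coins and $z$. The losses outside the groups are then known. By
induction over rounds, a candidate value of $(y_1,\ldots,y_J)$ determines all
sums, all messages, and $\widehat w$. Let $Q_g$ denote the resulting training
messages to group $g$. Let $\mathcal S_g(Q_g,y_g)$ be the set of secrets for
which this group answers $Q_g$ with sums $y_g$. By the same induction, the run
produces the candidate if and only if $a_g\in\mathcal S_g(Q_g,y_g)$ for every
$g$. The posterior is therefore uniform on the product of these sets. In
particular, $\mu_g$ is a function of $(Q_g,y_g)$, and hence of $(Q_g,a_g)$.

(b) The coins, $z$, the other secrets and $y_g$ together determine $\Pi$. The
first three are jointly independent of $a_g$, and $y_g$ takes at most $2^B$
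values. Thus $H(a_g\mid\Pi)\ge N-1-B$ bits. A sign with mean $\mu$ has entropy
at most $1-\mu^2/2$ bits, by Pinsker's inequality. Subadditivity of entropy
gives the claim.

(c) Fix $a=(a_1,\ldots,a_J)$. Changing $z$ changes $m$ losses outside group $g$.
By (i) and group privacy, it changes the law of $Q_g$ by at most
$\lambda c_0^2d/2$ at order $\lambda$. Relative entropy and the exponential of
the order-two divergence are convex in their second argument. So the joint law
of $z$ and $(a,Q_g)$ has relative entropy at most $c_0^2d/2$, and order-two
divergence at most $c_0^2d$, from the product of its marginals. Data processing
gives the first claim, and Cauchy--Schwarz gives \eqref{eq:decouple}.
\end{proof}

The gate may know the pointer exactly. Part (c) says that what it learns about a
secret is nevertheless only weakly related to the pointer.

\subsection{The Cost of a Limited Upload}

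\begin{theorem}[Upload converse]\label{thm:upload}
Let $1\le q\le p$ and $B\le cd^{q+1}$. Every protocol that satisfies (i) and has
upload at most $B$ has error at least $c\alpha_1^q\sqrt{T/K}$. This holds even
if the losses in $\mathcal F_p$ are restricted to polynomials of degree at most
$q+1$, and the refinement is not required to be private.
\end{theorem}

\begin{proof}
Appendix~\ref{app:upload}.
\end{proof}

\begin{corollary}[Quadratic barrier]\label{cor:quadratic}
If $T\ge\lfloor K/2\rfloor$ and $B\le cd^2$, the worst-case refined error on
quadratic losses is at least $c\alpha_1$. The public center of
Section~\ref{sub:protocol} already has error at most $C\alpha_1$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upload} with $q=1$, and \eqref{eq:center} below.
\end{proof}

\begin{remark}[PSA in every round]
Suppose that PSA is run in each training round and only its coarse layers are
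opened. The R\'enyi bound used in \cite{psa} is linear in the order, and it at
most doubles when the number of honest noise contributors is halved. Hence
Corollary~\ref{cor:quadratic} applies, with the accounted level multiplied by at
most $\sqrt2$. Unless the number of rounds times the payload per dimension is
$\Omega(d)$, no processing of the fine layers reaches worst-case error
$o(\alpha_1)$.
\end{remark}

\subsection{The Cost of Finite Smoothness}

\begin{theorem}[Smoothness converse]\label{thm:smooth}
Let $KB\le e^{d/4}$. Consider any protocol that satisfies (i) with $T=1$ and has
upload at most $B$. Its refinement need not be private.
\begin{enumerate}[leftmargin=1.6em,label=(\alph*)]
\item On $\mathcal F_p$, its error is at least $c\alpha_1^p$.
\item On $\mathcal C_p$, some instance has
$\E F(\widehat w)-\min_\W F\ge c\alpha_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Appendix~\ref{app:smooth}.
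\end{proof}

Noisy projected gradient descent \cite{bst}, run for
$\lceil\alpha_1^{-2}\rceil$ full-gradient steps, has excess risk $O(\alpha_1)$
on $\mathcal C_p$, with all iterates public at level $\eps_1$. Part (b)
therefore says that refinement gains at most a constant factor on this class.

\begin{remark}[Trusted curator]
When the groups are single clients, $\Pi$ determines every individual upload.
Theorem~\ref{thm:smooth}, and Theorem~\ref{thm:upload} for $T=1$, thus also hold
for a gate that reads the uploads separately. For bounded $T$ and in the ranges
of Theorem~\ref{thm:main}, such a curator is no better, in order, than the
controller of Proposition~\ref{prop:pads}.
\end{remark}

\section{Discussion and Limitations}
\label{sec:disc}

The characterization has two gaps. For $p\ge3$ and $q<p$, the bounds can differ
by a factor of up to $\sqrt{K/T}$ when \eqref{eq:smallT} fails and $T=o(K)$. We
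also do not determine the error on the edge of a step, that is, for $B$ between
$cd^q$ and $Cd^q\log^2(Kd)$. Constants have not been optimized, and no
experiments are reported.

The converses are worst-case and information-theoretic. They use the group
privacy of concentrated DP, and we do not claim them for approximate or
computational DP. The instances of Theorem~\ref{thm:smooth} have exponentially
long descriptions, whereas those of Theorem~\ref{thm:upload} are polynomials.
Losses with more structure may be cheaper to refine.

The protocol asks more of the controller than PSA does. The controller supplies
the noise and, during sealed descent, sends tokens to individual clients. If it
colludes with the server, SecAgg can still hide the individual uploads, but the
DP guarantee is lost. Every client takes part in every round. Downloads are not
charged; they consist of $O(p)$ real vectors per client and round. Dropouts and
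malicious behavior are not treated.

\section{Conclusion}
\label{sec:concl}

Making every aggregate refinable does not by itself make the trained model
refinable. For smooth strongly convex losses under concentrated DP, and in the
ranges of Theorem~\ref{thm:main}, the best error available after the clients
have left has order $\alpha_2+\alpha_1^p+\alpha_1^q\sqrt{T/K}$. Against large
coalitions, each further power of the coarse error costs a factor $d$ of upload.
Against bounded coalitions, individual noisy openings of a sealed model give up
to a further factor $\sqrt K$. Without strong convexity, a worst-case gain
beyond a constant factor requires $KB>e^{d/4}$.

\appendices

\section{Proof of Theorem~\ref{thm:ach}}
\label{app:ach}

We first analyze the protocol of Section~\ref{sub:protocol}, assuming either
$q=p$ or \eqref{eq:smallT}. This proves (b). It also proves (a), because
$\mathcal F_p\subseteq\mathcal F_q$ and the protocol can be run with $p$
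replaced by $q$. There are $O(\log K)$ vector uploads and one polynomial upload,
and $\log M=O(\log(Kd))$. This gives the stated upload.

\emph{Privacy.} Fix a coalition and two inputs that differ at one client outside
it. Condition on the noises $\xi_{k,l}$, in all rounds, of all clients outside
the coalition. These noises are independent of the data. Each vector about to be
released is now a function of the input and of the coalition's view so far. We
claim that, for any fixed view, its values under the two inputs differ by at
most $10/K$.

In phase~1 only one upload changes, and the difference is at most $3/K$. In
phase~2, let $\Delta$ be the difference between the two values of $s$; initially
$\Delta=0$. The coalition's uploads agree, since they are determined by its
view. For every other client, each $v_{k,l}$ changes by at most $\Delta$. Apply
Lemma~\ref{lem:taylor}(b) to the unchanged losses, Lemma~\ref{lem:taylor}(a) to
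the changed loss, and \eqref{eq:round} under both inputs. The next difference is
at most
\begin{align}\label{eq:sens}
\frac23\Delta+\frac4{3K}+\frac2K,
\end{align}
which is at most $10/K$ whenever $\Delta\le10/K$. The same bound applies to
$\widetilde P(x)$ in phase~3, where $x$ is determined by the view. This proves
the claim.

Since $\sum_jj^{-2}\le2$, phase~1 contributes at most
$2(10/K)^2/\sigma_1^2=\eps_1^2/2$ to the squared level. In phase~2, the
coalition receives at most $pT$ releases per round, each with $pT$ times the
variance used in phase~1. This phase therefore also contributes at most
$\eps_1^2/2$. Phase~3 contributes at most $\eps_2^2/2$, and
$\eps_1^2+\eps_2^2/2\le\eps_2^2$. Mixing over the conditioned noises gives (i)
and (ii).

\emph{Accuracy of the center.} A step of phase~1 with noise $\zeta_j$ changes
the error $e=\|w_0-w^*\|$ to at most $\frac12e+1/K+\|\zeta_j\|$. At the end of
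the phase, put $u=w^*-w_0$ and $\delta=\|u\|$. Then
$\delta\le3/K+\sum_j2^{1-j}\|\zeta_j\|$. Gaussian moments and Minkowski's
inequality give
\begin{align}\label{eq:center}
(\E\delta^{2p})^{1/(2p)}\le C\alpha_1 .
\end{align}
From now on we condition on $w_0$. If $\delta>\frac18$, the final error is at
most $2\le2(8\delta)^p$. Assume therefore that $\delta\le\frac18$. Put
\begin{align*}
\nu=\alpha_1\sqrt{T/K},\qquad \beta=\delta^p+\alpha_1^p+1/K,
\end{align*}
and $\overline P=\frac1K\sum_kP_k$. We will show that
\begin{align}\label{eq:atu}
\|\overline P(u)-w^*\|_{L^2}\le C(\beta+\nu\delta^{q-1}).
\end{align}
For $q=p$, this is Lemma~\ref{lem:taylor}(c). Suppose now that $q<p$ and that
\eqref{eq:smallT} holds.

\emph{Accuracy of sealed descent.} In round $j$, let
$v^*_{k,l}=\pi_{1/4}(u+\xi_{k,l})$. These are the copies that would be obtained
if $s=w^*$. They are independent and identically distributed, and
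\begin{align}\label{eq:copies}
\|v_{k,l}-v^*_{k,l}\|\le\|s-w^*\|,\quad \|v^*_{k,l}-u\|\le\|\xi_{k,l}\| .
\end{align}
Let $\theta^2=\E\|\xi_{k,l}\|^2=400\,p\,j^2T\alpha_1^2$. Since
$j\le n'\le C\log(2/\alpha_1)$, a small enough constant in \eqref{eq:smallT}
ensures
\begin{align*}
\theta^2\le\frac1{512\,p\log(2/\alpha_1)} .
\end{align*}
The ratio $\|\xi_{k,l}\|^2/\theta^2$ is an average of squared standard normals,
so Jensen's inequality gives $\E e^{\|\xi_{k,l}\|^2/(4\theta^2)}\le\sqrt2$.
Consequently,
\begin{align*}
\Prob\big[\|\xi_{k,l}\|>\tfrac18\big]
\le\sqrt2\,e^{-1/(256\theta^2)}\le\alpha_1^{2p}.
\end{align*}
Outside this event, $v^*_{k,l}=u+\xi_{k,l}$. On it, these two vectors differ by
at most $2\|\xi_{k,l}\|$. By Cauchy--Schwarz, the mean $\bar v=\E v^*_{k,l}$
satisfies $\|\bar v-u\|\le2\theta\alpha_1^p\le\alpha_1^p$.

The copies are independent and $P_k^i$ is affine in each, so
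$\E P_k^i(u;v_k^*)=P_k^i(u;\bar v,\ldots,\bar v)$. By Lemma~\ref{lem:taylor},
this is within $\alpha_1^p+\delta^p$ of $\Phi_k(w^*)$, and the vectors
$\Phi_k(w^*)$ average to $w^*$. By Lemma~\ref{lem:taylor}(b) and
\eqref{eq:copies}, the total variance of $P_k^i(u;v_k^*)$ is at most
$p\theta^2\delta^{2(i-1)}$. Independence across clients gives
\begin{align}\label{eq:ideal}
\Big\|\frac1K\sum_kP_k^i(u;v_k^*)-w^*\Big\|_{L^2}
\le\beta+20\,p\,j\,\nu\,\delta^{i-1}.
\end{align}

For $j\ge2$, take $i=1$. By \eqref{eq:round}, \eqref{eq:copies},
\eqref{eq:ideal} and Lemma~\ref{lem:taylor}(b), the round changes
$e=\|s-w^*\|_{L^2}$ to at most $\frac23e+2\beta+20pj\nu$. Since
$(2/3)^{n'-1}\le\alpha_1^p$ and $\sum_jj(2/3)^j<\infty$, the last sealed iterate
has $e\le C(\beta+\nu)$. For $j=1$, take $i=q$. Replacing $v_k^*$ by $v_k$ in
\eqref{eq:ideal} costs at most $\frac23\delta^{q-1}e$. This proves
\eqref{eq:atu}.

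\emph{Accuracy of the refinement.} The map $\overline P$ is $\frac23$-Lipschitz
on $\frac14\W$, and $\pi_{1/4}$ fixes $u$. A step with noise $\zeta_j$ therefore
changes $\|x-u\|$ to at most
\begin{align*}
\tfrac23\|x-u\|+\|\overline P(u)-w^*\|+1/K+\|\zeta_j\| .
\end{align*}
We have $(2/3)^n\le1/K$ and $\|\zeta_j\|_{L^2}=20j\alpha_2$. The conditional
$L^2$ error of $\widehat w$ is thus at most
$C(\alpha_2+\beta+\nu\delta^{q-1})$. Averaging over $w_0$ with
\eqref{eq:center}, and using $1/K\le\alpha_2$, gives $C\mathcal R_q$.

\emph{Part (c).} When $T$ is large, the noisy copies cannot be clipped without
bias. We instead let each client complete its noise to a law that does not
depend on its loss. Run phase~1, and put $H_k=D\Phi_k(w_0)$. This matrix is
symmetric, with norm at most $\frac12$.

Start from $s=w_0$. For $j=n,\ldots,1$, put $\sigma=j\sqrt T\sigma_1$. The gate
sends client $k$ the real vector $s+\xi_k$, where
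$\xi_k\sim\mathcal N(0,\sigma^2I)$. With an independent copy $\xi_k'$ of
$\xi_k$, the client forms
\begin{align*}
&\Phi_k(w_0)+H_k(s+\xi_k-w_0)+(I-H_k^2)^{1/2}\xi_k'\\
&\qquad=\Phi_k(w_0)+H_k(s-w_0)+\omega_k .
\end{align*}
It truncates this vector to multiples of $1/U$ and uploads the numerators modulo
$4KU$. The gate obtains the average modulo $4$ and takes its image under $\pi_1$
as the new $s$. The refinement outputs $\pi_1(s+\zeta)$ with
$\zeta\sim\mathcal N(0,\sigma_2^2I)$.

Given the past, the $\omega_k$ are independent $\mathcal N(0,\sigma^2I)$
vectors, whatever the losses. For a client outside the coalition, $\xi_k$ and
$\xi_k'$ affect the coalition's view only through $\omega_k$. We may therefore
draw these $\omega_k$ in advance and condition on them. Since
$\|\Phi_k(w_0)+H_k(s-w_0)\|\le\frac32$, the bound \eqref{eq:sens} becomes
$\frac12\Delta+3/K+2/K$. Again $\Delta\le10/K$, and the same accounting gives
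(i) and (ii).

For accuracy, Taylor's theorem shows that a round changes $\|s-w^*\|$ to at most
\begin{align*}
\tfrac12\|s-w^*\|+\delta^2+\frac1K+\Big\|\frac1K\sum_k\omega_k\Big\| .
\end{align*}
The last term has $L^2$ norm $20j\nu$. With \eqref{eq:center}, the final error
is at most $C(\alpha_2+\alpha_1^2+\nu)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upload}}
\label{app:upload}

\emph{Secrets.} Let $b=\lfloor d/(q+1)\rfloor$ and $N=b^{q+1}$. Split the first
$(q+1)b$ coordinates of $w$ into blocks $w^0,\ldots,w^q\in\R^b$. For
$a\in\R^N$, define the multilinear form
\begin{align*}
a[x^0,\ldots,x^q]=b^{-1/2}\sum_{i_0,\ldots,i_q}
a_{i_0\cdots i_q}x^0_{i_0}\cdots x^q_{i_q}.
\end{align*}
Superscripts denote blocks in this appendix. Let $\mathcal A$ be the set of sign
arrays whose form has norm at most $\Gamma$.

The unit sphere of $\R^b$ has a net of radius $1/(2q+2)$ with at most $(4q+5)^b$
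points. The norm of a form is at most twice its largest absolute value on tuples
of net points. By Hoeffding's inequality, a uniform sign array lies outside
$\mathcal A$ with probability at most
$2(4q+5)^{(q+1)b}e^{-b\Gamma^2/8}$. This is at most $\frac12$ for a suitable
$\Gamma=\Gamma(q)$. Thus $|\mathcal A|\ge2^{N-1}$. Also,
$\mathcal A=-\mathcal A$.

\emph{Instance.} The pointer $z=(z^1,\ldots,z^q)$ consists of independent
uniform unit vectors of $\R^b$. The $m$ pointer clients have
$h(w)=\frac1{2\sqrt q}\sum_{i=1}^q\langle z^i,w^i\rangle$. Put
$T'=\min\{T,\lfloor K/2\rfloor\}$ and
$J=\lfloor\lfloor K/2\rfloor/T'\rfloor$, so that $T'\ge T/3$ and
$J\ge K/(6T')$. Each of the $T'$ members of group $g$ has
\begin{align*}
h_g(w)=\eta\,a_g[w^0,\ldots,w^q],\qquad \eta=\frac1{10\,(q+1)!\,\Gamma}.
\end{align*}
On $\W$, every derivative of $h_g$ of positive order has norm at most
$\frac1{10}$. All losses therefore belong to $\mathcal F_p$.

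\emph{The minimizer.} Let $u$ have blocks $u^i=rz^i/\sqrt q$ for
$1\le i\le q$, and zeros elsewhere. Put $\Psi=\frac{T'}K\sum_g\nabla h_g$. Then
$w^*=u+\Psi(w^*)$. Since $u^0=0$, the vector $V=\Psi(u)$ is supported on block
$0$, where it equals
\begin{align*}
\gamma\sum_ga_g[\cdot,z],\qquad
\gamma=\eta\,\frac{T'}K\Big(\frac r{\sqrt q}\Big)^q .
\end{align*}
The map $\Psi$ is $\frac1{10}$-Lipschitz, so
$\|w^*-u-V\|\le\frac1{10}\|w^*-u\|$. Hence
\begin{align}\label{eq:linearize}
\|w^*-u-V\|\le\tfrac19\|V\| .
\end{align}
For every fixed $a\in\R^N$,
\begin{align}\label{eq:isotropy}
\E\|a[\cdot,z]\|^2=\|a\|_2^2/N .
\end{align}
The secrets are independent centered sign arrays, so
$\|V\|_{L^2}=\gamma\sqrt J$.

\emph{What the transcript reveals.} By convexity, the form of $\mu_g$ has norm
at most $\Gamma$. For every such $\mu$, the function
$\phi(z,\mu)=\|\mu[\cdot,z]\|^2$ is $L$-Lipschitz in $z$, with
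$L=2\Gamma^2\sqrt q$. For $b\ge4$, every $L$-Lipschitz function $\phi$ on a
product of unit spheres of $\R^b$ satisfies
\begin{align*}
\log\E e^{\lambda(\phi-\E\phi)}\le\lambda^2L^2/b,\qquad\lambda>0,
\end{align*}
under the uniform measure. This is the standard consequence of the logarithmic
Sobolev inequality on the sphere and its tensorization \cite[Ch.~5]{ledoux}.
Apply the Donsker--Varadhan inequality to the joint law of $(z,\mu_g)$ and the
product of its marginals. It gives
\begin{align*}
\E\phi(z,\mu_g)-\E\phi(z',\mu_g)
\le\frac{I(z;\mu_g)}\lambda+\frac{\lambda L^2}b .
\end{align*}
Optimize over $\lambda$, and use \eqref{eq:isotropy},
Lemma~\ref{lem:posterior}(b,c) and $b\ge d/(2q+2)$. This yields
\begin{align}\label{eq:known}
\E\|\mu_g[\cdot,z]\|^2\le\frac{2(B+1)}N+2Lc_0\sqrt{q+1}\le\frac34,
\end{align}
provided that $c_0$ and the constant in $B\le cd^{q+1}$ are small enough.

The pointer is part of $\Pi$, and the secrets are conditionally independent
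given $\Pi$. Therefore
\begin{align*}
\E\big\|V-\E[V\mid\Pi]\big\|^2
&=\gamma^2\sum_g\big(1-\E\|\mu_g[\cdot,z]\|^2\big)\\
&\ge\gamma^2J/4 .
\end{align*}
Since $\widehat w-u$ is a function of $\Pi$, we get
$\|\widehat w-u-V\|_{L^2}\ge\frac12\gamma\sqrt J$. With \eqref{eq:linearize},
\begin{align*}
\|\widehat w-w^*\|_{L^2}\ge\Big(\frac12-\frac19\Big)\gamma\sqrt J
\ge c\,\alpha_1^q\sqrt{T/K}.
\end{align*}
The worst-case error is at least this average error. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:smooth}}
\label{app:smooth}

\emph{Instance.} Fix a smooth function $\chi$ on $\R$ that equals $1$ on
$[0,1/64]$ and $0$ on $[1/25,\infty)$. Put $\psi(x)=x_1\chi(\|x\|^2)$. Then
$\psi(x)=x_1$ for $\|x\|\le\frac18$, and $\psi(x)=0$ for $\|x\|\ge\frac15$. By
the chain rule, its derivatives of orders up to $p+1$ have norm at most a
constant $C_\psi$ that does not depend on $d$.

Let $z$ be uniform on $\mathcal Z$, and give the $m$ pointer clients
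$h(w)=\frac12\langle z,w\rangle$. Take $J=\lfloor K/2\rfloor$ groups of one
client each. Their secrets are uniform on $\{\pm1\}^{\mathcal Z}$, so
$N\ge2^d$. Client $g$ has
\begin{align}\label{eq:table}
h_g(w)=\eta\,r^{p+1}\sum_{y\in\mathcal Z}a_{g,y}\,\psi(w/r-y).
\end{align}
The summands have disjoint supports, so
$\|D^jh_g\|\le\eta C_\psi r^{p+1-j}$. All losses belong to $\mathcal F_p$ if
$\eta\le\min\{\frac18,1/(2C_\psi)\}$. On the ball of radius $r/8$ around $rz$,
we have $\nabla h_g=\eta r^pa_{g,z}e_1$, where $e_1$ is the first basis vector.
Substitution in the fixed-point equation shows that
\begin{align}\label{eq:tablemin}
w^*=rz+\frac{\eta r^p}K\sum_ga_{g,z}\,e_1 .
\end{align}

\emph{Part (a).} Apply \eqref{eq:decouple} with $\phi(z,\mu)=|\mu_z|$, and then
Lemma~\ref{lem:posterior}(b). Since $c_0\le\frac14$, $B\ge1$ and
$KB\le e^{d/4}$,
\begin{align}\label{eq:tiny}
\sum_g\E|\mu_{g,z}|&\le Ke^{d/32}\sqrt{2(B+1)2^{-d}}\notag\\
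&\le2e^{9d/32}2^{-d/2}\le\tfrac12
\end{align}
for $d\ge d_0$.

Let $\Prob_\pm$ be the law of the run conditioned on $a_{g,z}=\pm1$ for all $g$.
Each conditioning event depends only on the instance and has probability
$2^{-J}$. By Lemma~\ref{lem:posterior}(a), the density of $\Pi$ under
$\Prob_\pm$, relative to its unconditioned law, is
\begin{align*}
\Lambda_\pm=\prod_g(1\pm\mu_{g,z})\ge1-\sum_g|\mu_{g,z}| .
\end{align*}
By \eqref{eq:tiny}, $\E\min\{\Lambda_+,\Lambda_-\}\ge\frac12$. By
\eqref{eq:tablemin}, the minimizer under $\Prob_\pm$ is
$w_\pm=rz\pm\eta r^p(J/K)e_1$. Both $w_\pm$ and $\widehat w$ are functions of
$\Pi$, so
\begin{align*}
&\E_+\|\widehat w-w_+\|^2+\E_-\|\widehat w-w_-\|^2\\
&\quad\ge\tfrac12\,\E\big[\min\{\Lambda_+,\Lambda_-\}\,\|w_+-w_-\|^2\big]\\
&\quad\ge(\eta r^pJ/K)^2 .
\end{align*}
Since $J\ge K/3$, some instance has error at least $cr^p$. Together with
$r\ge c_0\alpha_1/4$, this proves (a).

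\emph{Part (b).} Use the same instances with $r^{p+1}$ replaced by $r^2$ in
\eqref{eq:table}. Call the resulting losses $f_k\in\mathcal F_1$, with average
$F$ and minimizer $w^*$. Give client $k$ the rescaled loss
\begin{align*}
\widetilde f_k(x)=\frac{f_k(2rx)}{2r},\qquad x\in\W .
\end{align*}
This loss is convex. Its gradient has norm at most $2r+\frac12\le1$, and its
Hessian has norm at most $3r\le1$. For $3\le j\le p+1$, its $j$th derivative has
norm at most $2^{j-1}\eta C_\psi r$. Thus $\widetilde f_k\in\mathcal C_p$ for a
small enough constant $\eta$.

Let $\widehat x$ be the output of the protocol on these losses.
Lemma~\ref{lem:posterior} applies to this run. The proof of (a), with exponent
one, gives an instance with $\E\|2r\widehat x-w^*\|^2\ge cr^2$. Since
$\|w^*\|\le2r$, the point $w^*/(2r)$ lies in $\W$ and minimizes the average
$\widetilde F$ of the rescaled losses. By \eqref{eq:risk},
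\begin{align*}
\E\widetilde F(\widehat x)-\min_\W\widetilde F
\ge\frac1{8r}\,\E\|2r\widehat x-w^*\|^2\ge cr .
\end{align*}
Since $r\ge c_0\alpha_1/4$, this proves (b). \hfill$\blacksquare$

\end{document}
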